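\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cnd}{Condition}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\blo}{\underline{b}}
\newcommand{\bhi}{\overline{b}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Adaptive minimax posterior contraction\\ for Gamma-type L\'evy subordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}
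\maketitle

\begin{abstract}
Given $n$ low frequency observations of a subordinator with L\'evy density $v(x)=\beta x^{-1}e^{-\alpha x-\theta(x)}$, we determine how fast a nonparametric posterior can concentrate around the truth. The parameters $\alpha$, $\beta$ and $\theta$ are all unknown, and $\theta$ is an $s$-H\"older function on the half-line, with no restriction on its support. We construct one prior, not depending on $n$, $s$ or $\beta$, whose posterior contracts at the rate $n^{-(s+\beta)/(2s+2\beta+1)}$ for the law of an increment in the Hellinger metric, and at the rate $n^{-s/(2s+2\beta+1)}$ for $xv(x)$ in $L^2(0,\infty)$. Both rates are minimax, with no logarithmic loss. Previously the posterior was only known to be consistent, and only for known $\beta$ and for $\theta$ supported in a known compact interval away from zero. For the piecewise linear prior used in that earlier result we also obtain nearly minimax rates, again without knowledge of $\beta$.
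\end{abstract}

\section{Introduction}

In this paper we derive optimal posterior contraction rates for a class of discretely observed infinite activity subordinators. The Gamma process is a standard model for aggregate insurance claims and a standard random clock in finance. Belomestny, Gugushvili, Schauer and Spreij (2019), henceforth BGSS, embedded it in the nonparametric family of $\theta$-subordinators, which have L\'evy densities
\begin{equation}\label{levy}
v(x)=\frac{\beta}{x}e^{-\alpha x-\theta(x)},\qquad x>0,\qquad \theta(0)=0.
\end{equation}
Their main theorem states that a piecewise linear prior on $\theta$ gives a posterior that is Hellinger consistent for the law of an increment. It assumes that $\beta$ is known, and that $\theta$ is H\"older continuous and supported in a known interval $[\blo,\bhi]\subset(0,\infty)$. For the L\'evy measure they deduce consistency in a weak topology, and they leave contraction rates as an open problem.

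We solve this problem, and remove the assumptions on $\beta$ and on the support. Our main result, Theorem~\ref{thm:main}, gives the exact minimax rates for the law of an increment and for the L\'evy density. The posterior adapts both to the smoothness of $\theta$ and to $\beta$, which is the degree of ill-posedness of the problem. As in BGSS, the parameters are assumed to obey known bounds. The prior in Theorem~\ref{thm:main} is a multiscale one. For the prior of BGSS itself, Theorem~\ref{thm:pl} gives a rate for every number of bins that their theorem admits.

The proof in BGSS bounds distances between laws of increments by distances between laws of whole paths. This device cannot give our results. Path laws with different $\beta$ are mutually singular. Even for fixed $\beta$, a perturbation of $\theta$ of height $h^s$ that oscillates on the scale $h$ moves the path law by $h^s$, whereas it moves the law of an increment by only $h^{s+\beta}$. We therefore prove upper and lower bounds for the Hellinger distance between increments directly (Lemmas~\ref{lem:forward} and~\ref{lem:inverse}). Both capture the gain of exactly $\beta$ derivatives, and both remain effective near the origin.

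\subsection{Literature overview}

Posterior contraction rates from low frequency data are available for compound Poisson processes; see Gugushvili et al.\ (2015) for the Hellinger metric, Gugushvili et al.\ (2020) for discrete jumps, and Nickl and S\"ohl (2019) for nearly optimal supremum norm rates and a Bernstein--von Mises theorem. In the infinite activity case, Wang and Martin (2021) obtain nearly optimal adaptive rates away from the origin, but for a Gibbs posterior, which does not use the likelihood, and under high frequency sampling. Belomestny et al.\ (2022) treat a different parameter, the volatility of a Gamma-driven equation. We know of no earlier contraction rate for the posterior of an infinite L\'evy measure in the low frequency setting.

On the frequentist side, Neumann and Rei\ss{} (2009) showed that the decay of the characteristic function governs the rates of estimation. For Gamma-like processes that decay is determined by $\beta$, see Nickl and Rei\ss{} (2012) and Trabs (2014). On compact sets away from zero, Kappus (2015) obtains the rate $n^{-s/(2s+2\beta+1)}$ for a kernel estimator with a bandwidth tuned to $s$ and $\beta$, together with a lower bound. This exponent is thus not new. Our contribution is that a posterior attains it, adaptively and on the whole half-line, along with the minimax Hellinger rate. The deconvolution step in Lemma~\ref{lem:inverse} is modelled on these spectral methods.

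For nonlinear inverse problems in regression form, Giordano and Szab\'o (2026) have recently proved adaptive contraction rates up to logarithmic factors. In their setting the smoothing order of the forward map is fixed, whereas here it is one of the unknowns. Like them, and like Knapik and Salomond (2018), we pass from the law of the data to the parameter by an inverse inequality on a sieve; see also Ray (2013). That a hyperprior on the size of series coefficients can remove logarithmic factors is known from direct problems, see, e.g., Gao and Zhou (2016). The general testing argument is that of Ghosal et al.\ (2000).

\subsection{Structure of the paper}

Section~\ref{sec:problem} introduces the model and the prior. Section~\ref{sec:main} contains the three theorems and their proofs. Section~\ref{sec:example} gives an example, and Section~\ref{sec:outlook} lists some remaining questions. The technical results are proved in Appendices~\ref{app:A} and~\ref{app:B}.

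\section{Statistical problem and approach}\label{sec:problem}

\subsection{Statistical problem}

Let $X$ be a subordinator with zero drift and L\'evy density \eqref{levy}. We observe the i.i.d.\ increments $\cZ_n=(Z_1,\dots,Z_n)$, $Z_i=X_i-X_{i-1}$. Any other fixed sampling step only multiplies $\beta$ by that step. We write
\[
\kappa(x)=\beta e^{-\theta(x)},\qquad k(x)=xv(x)=e^{-\alpha x}\kappa(x),
\]
so that $\beta=\kappa(0)=k(0)$. Fix $0<\alo<\ahi<\infty$ and $K\geq2$. Our parameter set $V$ consists of the pairs $v=(\alpha,\kappa)$ with $\alpha\in[\alo,\ahi]$ and $\kappa\colon[0,\infty)\to[1/K,K]$ measurable. We use the same letter for a pair and for its L\'evy density. The subscript $0$ refers to the true parameter, and $\|\cdot\|_2$ is the $L^2$-norm for the Lebesgue measure.

\subsection{Likelihood}

The law $\QQ_v$ of an increment has the Laplace transform
\[
\Lambda_v(z)=\exp\Big(-\int_0^\infty(1-e^{-zy})v(y)\,\dd y\Big),\qquad \operatorname{Re}z>-\alpha .
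\]
It has no atom at zero, since $\int v=\infty$. From $-\Lambda_v'(z)=\Lambda_v(z)\int_0^\infty e^{-zy}k(y)\,\dd y$ we see that $\QQ_v$ has a density $p_v$ satisfying
\begin{equation}\label{steutel}
xp_v(x)=\int_0^xk(x-y)p_v(y)\,\dd y,\qquad x>0 .
\end{equation}
This is the classical convolution equation for infinitely divisible densities, see Steutel and van Harn (2004). The posterior $\Pi(\cdot\mid\cZ_n)$ is formed with the likelihood $\prod_ip_v(Z_i)$. We use the Hellinger distance and the divergences
\[
d(v,v')=\|\sqrt{p_v}-\sqrt{p_{v'}}\|_2,\qquad
\KL(v_0,v)=\int p_{v_0}\log\frac{p_{v_0}}{p_v},\qquad
\cV(v_0,v)=\int p_{v_0}\log^2\frac{p_{v_0}}{p_v}.
\]

\subsection{Prior}\label{sec:prior}

We model $\kappa$ as a piecewise polynomial of degree less than a fixed integer $r\geq1$. The bins are short near zero, where the data are most informative, and long in the tail. Put $\chi(t)=t^2/\sqrt{1-t}$ and $\chi(1)=\infty$. The bins of level $j\geq0$ are
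\[
B_{jl}=[b_{jl},b_{j,l+1}),\qquad b_{jl}=\chi(l2^{-j}),\qquad l=0,\dots,2^j-1 .
\]
Each bin is the union of two bins of the next level, its children. The last bin of each level is unbounded. Let $I_{jl}=B_{jl}$ if this bin is bounded, and let $I_{jl}$ be its bounded child otherwise. Since $\chi'(t)\asymp t(1-t)^{-3/2}$ and $1+\chi(t)\asymp(1-t)^{-1/2}$, we have, with absolute constants,
\begin{equation}\label{mesh}
1+x\asymp(1-l2^{-j})^{-1/2},\qquad |I_{jl}|\asymp(l+1)4^{-j}(1+x)^3,\qquad x\in I_{jl}.
\end{equation}

We say that a function has \emph{vanishing moments} on a bounded interval if it is orthogonal there to all polynomials of degree less than $r$. For a bounded bin $B_{jl}$, consider the functions on $I_{jl}$ that have vanishing moments and are polynomials of degree less than $r$ on each child. For the unbounded bin, consider all polynomials of degree less than $r$ on $I_{jl}$. In both cases we get a space of dimension $r$. Let $\psi_{jl1},\dots,\psi_{jlr}$ be a basis of it, orthonormal for the measure $\dd x/|I_{jl}|$ and extended by zero. This is the construction of Alpert (1993) on our mesh.

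The $\psi_{jli}$ are mutually orthogonal. They are uniformly bounded, because the children of a bounded bin have comparable lengths. Those with $j<J$ span the space $S_J$ of functions that are polynomials of degree less than $r$ on each bounded bin of level $J$ and vanish on the unbounded one. The coefficients of $f\in S_J$ are $c_{jli}(f)=|I_{jl}|^{-1}\int f\psi_{jli}$. Put
\[
V_J=\{(\alpha,\kappa)\in V\colon\kappa-1\in S_J\},\qquad a_{jl}=\min(1,|I_{jl}|).
\]
The prior draws $\kappa$ as a random series
\begin{equation}\label{series}
\kappa=1+\sum_{j=0}^{\cJ-1}\sum_{l=0}^{2^j-1}\sum_{i=1}^ra_{jl}^{\sigma}\,\xi_{jli}\,\psi_{jli},
\end{equation}
with the distributions given in Condition~\ref{cnd:prior} below.

\section{Posterior contraction}\label{sec:main}

\subsection{Main results}

For $s>0$ and $m=\lceil s\rceil-1$, let $\|\theta\|_{C^s}$ be the sum of the supremum norms of $\theta,\dots,\theta^{(m)}$ on $[0,\infty)$ and the $(s-m)$-H\"older constant of $\theta^{(m)}$.

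\begin{cnd}\label{cnd:truth}
Let $s\in(0,r]$, $\beta_0\in(0,r)$ and $L>0$. The true L\'evy density $v_0$ is given by \eqref{levy} with parameters $(\alpha_0,\beta_0,\theta_0)$, where $\alpha_0\in[\alo,\ahi]$, $\theta_0(0)=0$, $\|\theta_0\|_{C^s}\leq L$ and $2/K\leq\beta_0e^{-\theta_0}\leq K/2$. We denote the class of these $v_0$ by $\cC(s,\beta_0,L)$.
\end{cnd}

\begin{cnd}\label{cnd:prior}
Let $\alpha$ be uniform on $[\alo,\ahi]$, let $\sigma$ be uniform on $(0,r)$, let the probability of $\cJ=J$ be proportional to $\exp(-2^J)$ for $J\geq1$, and let the $\xi_{jli}$ be standard normal, all independently. The prior $\Pi$ is the law of $(\alpha,\kappa)$, with $\kappa$ as in \eqref{series}, conditioned on the event $\{1/K\leq\kappa\leq K\}$.
\end{cnd}

The conditioning event has positive probability. The prior involves none of $n$, $s$, $\beta_0$ and $L$, and $s$ may be arbitrarily small. From now on $c$, $C$, the constants in $\lesssim$ and $\asymp$, and thresholds such as ``$J$ large'' depend only on $s,\beta_0,L,r,K,\alo,\ahi$, and on $\blo,\bhi$ where these occur, unless we say otherwise. Define
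\[
\eps_n=n^{-(s+\beta_0)/(2s+2\beta_0+1)},\qquad \eta_n=n^{-s/(2s+2\beta_0+1)} .
\]

\begin{thm}\label{thm:main}
Under Conditions~\ref{cnd:truth} and~\ref{cnd:prior} there is a constant $M$ such that, as $n\to\infty$,
\begin{align*}
\sup_{v_0\in\cC(s,\beta_0,L)}\E_{v_0}\Pi\big(d(v,v_0)>M\eps_n\mid\cZ_n\big)&\to0,\\
\sup_{v_0\in\cC(s,\beta_0,L)}\E_{v_0}\Pi\big(\|k-k_0\|_2+|\beta-\beta_0|>M\eta_n\mid\cZ_n\big)&\to0 .
\end{align*}
\end{thm}

In particular, $v$ and the function $-\log(xv(x))$, for which BGSS plot credible bands, are recovered at the rate $\eta_n$ in $L^2$ on every compact subset of $(0,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify hypotheses (a)--(c) of Lemma~\ref{lem:general}. Note that $n\eps_n^2=n^{1/(2s+2\beta_0+1)}$. Define $J_n$ by $2^{J_n}\leq n\eps_n^2<2^{J_n+1}$, so that $2^{-J_n(s+\beta_0)}\asymp\eps_n$. Lemma~\ref{lem:mass} with $J=J_n$ gives (a) with some constant $C_1$.

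Take $F_n=V_{J_n+m}$. The sets $V_J$ increase with $J$, and therefore
\[
\Pi(F_n^c)\lesssim\sum_{J>J_n+m}\exp(-2^J)\lesssim\exp(-2^mn\eps_n^2).
\]
This gives (b) for large $n$, once we fix $m$ with $2^m\geq5C_1$. Lemma~\ref{lem:entropy} with $J=J_n+m$ gives (c).

Hence the expected posterior mass of $\{v\in F_n\colon d(v,v_0)\leq M\eps_n\}$ tends to one, uniformly in $v_0$. On this set Lemma~\ref{lem:sieve} yields
\[
\|k-k_0\|_2+|k(0)-k_0(0)|\lesssim2^{-J_ns}+2^{J_n\beta_0}\eps_n\lesssim\eta_n .
\]
Enlarging $M$ completes the proof.
\end{proof}

Neither the Hellinger rate nor the $L^2$-rate can be improved. This remains so if $\alpha_0$ and $\beta_0$ are known and $\theta_0$ satisfies the support assumption of BGSS.

\begin{thm}\label{thm:lower}
Let $s,\beta_0,L$ be as in Condition~\ref{cnd:truth}, with $2/K<\beta_0<K/2$. Fix $\alpha_0\in[\alo,\ahi]$ and $0<\blo<\bhi<\infty$. Let $\cC'$ consist of those $v_0\in\cC(s,\beta_0,L)$ that have this $\alpha_0$ and have $\theta_0$ supported in $[\blo,\bhi]$. Then there is $c>0$ such that for all large $n$
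\[
\inf_{\hat p}\sup_{v_0\in\cC'}\QQ_{v_0}^n\big(\|\sqrt{\hat p}-\sqrt{p_{v_0}}\|_2\geq c\eps_n\big)\geq\frac12,\qquad
\inf_{\hat k}\sup_{v_0\in\cC'}\QQ_{v_0}^n\big(\|\hat k-k_0\|_2\geq c\eta_n\big)\geq\frac12,
\]
where the infima are over all estimators based on $\cZ_n$.
\end{thm}

A contracting posterior yields a point estimator with the same rate, see Theorem~2.5 in Ghosal et al.\ (2000). So no prior can contract at a faster rate uniformly over the class.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lceil n^{1/(2s+2\beta_0+1)}\rceil$ and $h=(\bhi-\blo)/N$. Let $\zeta$ be the $r$th derivative of a nonzero function in $C_c^\infty(0,1)$, so that $\zeta$ has vanishing moments. For $\omega\in\{0,1\}^N$ put
\[
f_\omega(x)=\tau h^s\sum_{l=0}^{N-1}\omega_l\,\zeta\Big(\frac{x-\blo}{h}-l\Big),\qquad v_\omega=\big(\alpha_0,\beta_0(1+f_\omega)\big).
\]
We have $\|f_\omega\|_{C^s}\lesssim\tau$, so $v_\omega\in\cC'$ for all sufficiently small $\tau>0$. The zero vector gives a Gamma process, with parameter $v_{\mathbf 0}$. Lemmas~\ref{lem:forward} and~\ref{lem:cancel} with $\gamma=\beta_0$ give $d(v_\omega,v_{\mathbf 0})\lesssim\tau h^{s+\beta_0}$. Lemma~\ref{lem:kl} with $\delta=0$ then gives
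\[
n\,\KL(v_\omega,v_{\mathbf 0})\lesssim n\tau^2h^{2s+2\beta_0}\lesssim\tau^2N .
\]

By the Varshamov--Gilbert bound there is a set containing $\mathbf 0$ and at least $2^{N/8}$ further vectors, any two elements of which differ in at least $N/8$ places. For two such elements put $\varphi=f_\omega-f_{\omega'}$. Then $\|\varphi\|_2\asymp\tau h^s$ and $k_\omega-k_{\omega'}=\beta_0e^{-\alpha_0x}\varphi$. Hence $\|k_\omega-k_{\omega'}\|_2\gtrsim\tau h^s$ and $\int(k_\omega-k_{\omega'})\varphi\gtrsim\|\varphi\|_2^2$. By \eqref{interp}, $\|\varphi\|_{H^{\beta_0}}\lesssim h^{-\beta_0}\|\varphi\|_2$, so Lemma~\ref{lem:inverse}(i) gives $d(v_\omega,v_{\omega'})\gtrsim\tau h^{s+\beta_0}$.

Fix $\tau$ so small that $n\,\KL(v_\omega,v_{\mathbf 0})\leq\frac1{16}\log2^{N/8}$. Fano's inequality, in the form of Theorem~2.5 in Tsybakov (2009), shows that the maximal probability of erring by at least half the minimal separation is at least $7/8-o(1)$ for every estimator.
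\end{proof}

\subsection{The piecewise linear prior}

The next condition restates the assumptions of BGSS, except that $\beta_0$ need not be known.

\begin{cnd}\label{cnd:pl}
The function $\theta_0$ is $\lambda$-H\"older continuous, $\lambda\in(0,1]$, is supported in a known interval $[\blo,\bhi]\subset(0,\infty)$, and satisfies $\|\theta_0\|_\infty<\bar\theta$. Also $\alpha_0\in[\alo,\ahi]$ and $\beta_0>0$. Under the prior $\Pi_n$, the function $\theta$ vanishes outside $[\blo,\bhi]$ and equals $\rho_l+\theta_lx$ on the $l$th of $N_n$ bins of equal length that partition $[\blo,\bhi]$. The $\rho_l$ and $\theta_l$, $l=1,\dots,N_n$, are uniform on $[-\bar\theta,\bar\theta]$, and $\alpha$ is uniform on $[\alo,\ahi]$. The parameter $\beta$ either equals $\beta_0$ or is uniform on a compact subinterval of $(0,\infty)$ containing $\beta_0$. All these variables are independent.
\end{cnd}

\begin{thm}\label{thm:pl}
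Assume Condition~\ref{cnd:pl}, and let $N_n\to\infty$ and $N_n/n\to0$. Put
\[
\bar\eps_n=N_n^{-\lambda-\beta_0}+\sqrt{\frac{N_n}{n}\log\frac{n}{N_n}} .
\]
Then there is a constant $M$ such that
\[
\E_{v_0}\Pi_n\Big(d(v,v_0)+|\alpha-\alpha_0|+|\beta-\beta_0|+N_n^{-\beta_0}\|\theta-\theta_0\|_2>M\bar\eps_n\Bigm|\cZ_n\Big)\to0 .
\]
\end{thm}

Since $\bar\eps_n\to0$, this contains the main theorem of BGSS. For $N_n\asymp(n/\log n)^{1/(2\lambda+2\beta_0+1)}$, the rates for $d(v,v_0)$ and $\|\theta-\theta_0\|_2$ are those of Theorem~\ref{thm:lower} with $s=\lambda$ and with $n/\log n$ in place of $n$.

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Write $N=N_n$ and $\eps=\bar\eps_n$. Constants may now depend on $v_0$ and on the fixed quantities in Condition~\ref{cnd:pl}. Choose $r>\beta_0$, $K$ and $L$ so that $\Pi_n(V)=1$ for all $n$ and $v_0\in\cC(\lambda,\beta_0,L)$.

We first approximate $\kappa_0$ by a step function with the same local moments. Group the bins into blocks of between $r$ and $2r-1$ consecutive bins. On a block with left endpoint $y$ we have $|\kappa_0-\kappa_0(y)|\lesssim N^{-\lambda}$. There is a unique step function on the first $r$ bins of the block whose moments of orders $0,\dots,r-1$ equal those of $\kappa_0-\kappa_0(y)$ over the block. Indeed, a polynomial of degree less than $r$ that integrates to zero over $r$ disjoint intervals has $r$ roots and so vanishes. After rescaling the bins to unit length the linear system does not depend on $N$, so the heights of the steps are $O(N^{-\lambda})$.

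Let $\kappa^*$ be $\kappa_0(y)$ plus this step function on each block, and $\beta_0$ outside $[\blo,\bhi]$. Then $\kappa^*-\kappa_0$ is $O(N^{-\lambda})$ and has vanishing moments on every block. Lemmas~\ref{lem:forward} and~\ref{lem:cancel} with $\gamma=\beta_0$ give $d((\alpha_0,\kappa^*),v_0)\lesssim N^{-\lambda-\beta_0}$. For large $n$, the value $\rho_l^*$ of $-\log(\kappa^*/\beta_0)$ on the $l$th bin lies in $[-\bar\theta,\bar\theta]$.

The event that all of $|\rho_l-\rho_l^*|$, $|\theta_l|$, $|\alpha-\alpha_0|$ and $|\beta-\beta_0|$ are at most $\eps$ has prior mass at least $(c\eps)^{2N+2}$. On it $d(v,v_0)\lesssim\eps$ by \eqref{lip}, and $|\kappa-\kappa_0|\leq\eps$ outside $[\blo,\bhi]$. Lemma~\ref{lem:kl} with $\delta=\eps$ and $m=2$ gives $\KL+\cV\lesssim\eps^2$. By \eqref{lip} again, the support of $\Pi_n$ is covered by $(C/\eps)^{2N+2}$ sets of $d$-diameter at most $\eps$. As $N\log(1/\eps)\lesssim N\log(n/N)\leq n\eps^2$, Lemma~\ref{lem:general} applies with $F_n$ equal to this support. So the posterior concentrates on $\{d(v,v_0)\leq C\eps\}$.

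Fix a nonzero $\varphi\geq0$ in $C_c^\infty(0,\blo/2)$ and put $\Phi(\alpha)=\int e^{-\alpha x}\varphi(x)\,\dd x$. The integrals of $k$ against $\varphi$ and $\varphi(\cdot-\blo/2)$ are $\beta\Phi(\alpha)$ and $\beta\Phi(\alpha)e^{-\alpha\blo/2}$. They are bounded away from zero and infinity, and $(\alpha,\beta)$ is a Lipschitz function of them. Lemma~\ref{lem:inverse}(i) thus gives $|\alpha-\alpha_0|+|\beta-\beta_0|\lesssim d(v,v_0)$.

Finally, on each bin $k-k_0$ is within $O(N^{-\lambda})$ of a constant. Lemma~\ref{lem:inverse}(ii) gives $\|k-k_0\|_{L^2[\blo,\bhi]}\lesssim N^{-\lambda}+N^{\beta_0}d(v,v_0)$. The same bound holds for $\|\theta-\theta_0\|_2$, because $\theta-\theta_0=\log(k_0/k)+\log(\beta/\beta_0)-(\alpha-\alpha_0)x$ and $k,k_0$ are bounded away from zero on $[\blo,\bhi]$.
\end{proof}

\section{Example: Sum of two Gamma processes}\label{sec:example}

The simulation study in BGSS uses $k_0(x)=\beta_1e^{-\alpha_1x}+\beta_2e^{-\alpha_2x}$ with $\alpha_1>\alpha_2$. This function does not coincide with a single exponential on any interval, so their consistency theorem does not apply to it. However, with $\alpha_0=\alpha_2$ we get
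\[
\kappa_0(x)=\beta_2+\beta_1e^{-(\alpha_1-\alpha_2)x},\qquad\beta_0=\beta_1+\beta_2,
\]
and all derivatives of $\theta_0$ are bounded. Condition~\ref{cnd:truth} holds with $s=r$, provided that $r>\beta_0$, $\alpha_2\in[\alo,\ahi]$ and $K\geq\max(2\beta_0,2/\beta_2)$. Their parameter values and sampling step correspond to $\beta_0=0.088$. For piecewise linear $\kappa$, that is $r=2$, Theorem~\ref{thm:main} then gives the rate $n^{-2/5.176}\approx n^{-0.386}$ for $k$ and for $\beta$.

\section{Outlook}\label{sec:outlook}

Our optimality statements concern the law of an increment and the function $k$. We do not claim that the rates for the scalar parameters in Theorems~\ref{thm:main} and~\ref{thm:pl} are optimal. Under Condition~\ref{cnd:pl} one may expect a Bernstein--von Mises theorem for $(\alpha,\beta)$. It would also be of interest to dispense with the known bounds and the fixed order $r$, and to adapt the bridge sampler of BGSS to the prior of Condition~\ref{cnd:prior}.

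\appendix
\section{Technical results on the law of an increment}\label{app:A}

In both appendices $v_0\in\cC(s,\beta_0,L)$. Thus $\|\kappa_0\|_{C^s}\lesssim1$ and
\begin{equation}\label{dini}
\int_0^1\big(|\kappa_0(x)-\beta_0|+|k_0(x)-\beta_0|\big)\frac{\dd x}{x}\lesssim1 .
\end{equation}
The first lemma determines the likelihood up to a bounded factor. It combines \eqref{steutel} with the standard Tauberian argument for functions with a doubling property.

\begin{lemma}\label{lem:density}
For $v\in V$ and $x>0$, with constants depending only on $K$,
\begin{equation}\label{twosided}
p_v(x)\asymp\frac{e^{-\alpha x}}{x}\exp\Big(\int_0^\infty(e^{-y/x}-e^{-\alpha y})\kappa(y)\frac{\dd y}{y}\Big).
\end{equation}
Moreover,
\begin{gather}
xp_v(x)\leq K\QQ_v([0,x]),\qquad xp_v(x)\leq K2^Ke^{-\alpha x/2},\label{upper}\\
|\Lambda_{v_0}(z)|\asymp(1+|z|)^{-\beta_0}\quad(\operatorname{Re}z\geq0),\qquad\QQ_{v_0}([0,x])\lesssim x^{\beta_0}.\label{decay}
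\end{gather}
\end{lemma}

\begin{proof}
Let $u(x)=e^{\alpha x}p_v(x)$ and $U(x)=\int_0^xu$. By \eqref{steutel}, $U(x)/K\leq xu(x)\leq KU(x)$. Hence $x^{-K}U(x)$ is non-increasing, so that $U(tx)\leq(1+t^K)U(x)$ for all $t>0$. Consequently
\[
\Lambda_v(1/x-\alpha)=\int_0^\infty e^{-y/x}u(y)\,\dd y=\int_0^\infty e^{-t}U(tx)\,\dd t
\]
lies between $e^{-1}U(x)$ and $(1+\Gamma(K+1))U(x)$. This proves \eqref{twosided}. The bounds \eqref{upper} follow from \eqref{steutel}, from $k(y)\leq Ke^{-\alpha y/2}$ and from $\Lambda_v(-\alpha/2)\leq2^K$. Finally,
\[
\Lambda_{v_0}(z)=(1+z/\alpha_0)^{-\beta_0}\exp\Big(-\int_0^\infty(1-e^{-zy})e^{-\alpha_0y}(\kappa_0(y)-\beta_0)\frac{\dd y}y\Big),
\]
and the integral is bounded on $\operatorname{Re}z\geq0$ by \eqref{dini}. Also $\QQ_{v_0}([0,x])\leq e\Lambda_{v_0}(1/x)$.
\end{proof}

The next lemma passes from the Hellinger distance to $\KL$ and $\cV$ without a logarithmic factor, although the likelihood ratio may be unbounded.

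\begin{lemma}\label{lem:kl}
Let $v\in V$ and $\delta\in[0,1]$ satisfy $|\alpha-\alpha_0|\leq\delta$ and
\[
\int_0^\infty\big(|\kappa(y)-\kappa_0(y)|-\delta(1+y)\big)_+\frac{\dd y}{y}\leq W .
\]
Then $\KL(v_0,v)+\cV(v_0,v)\lesssim d^2(v,v_0)+\delta^m$ for every $m\geq2$, with a constant that depends also on $W$ and $m$.
\end{lemma}

\begin{proof}
Let $\ell=\log(p_{v_0}/p_v)$. Replacing $e^{-\alpha y}$ by $e^{-\alpha_0y}$ changes the integral in \eqref{twosided} by at most $K\log(\ahi/\alo)$. Using Frullani's integral, we get
\begin{align*}
\ell(x)&\leq C+\delta x+\int_0^\infty|e^{-y/x}-e^{-\alpha_0y}|\,|\kappa(y)-\kappa_0(y)|\frac{\dd y}{y}\\
&\leq C+W+\delta\big(x+|\log(\alpha_0x)|+|x-1/\alpha_0|\big)\leq C_0+\delta Y(x),
\end{align*}
where $Y(x)=2x+|\log x|$ and $C_0\geq0$. By \eqref{upper} and \eqref{decay}, $\int Y^mp_{v_0}\lesssim1$.

We have $\KL+\cV=\int(e^{-\ell}-1+\ell+\ell^2)p_{v_0}$ and $d^2=\int(e^{-\ell/2}-1)^2p_{v_0}$. On $\{\ell\leq C_0+1\}$ the first integrand is at most a constant times the second. On the complement $\ell>1$ and $\delta Y>1$, so that $e^{-\ell}-1+\ell+\ell^2\leq2\ell^2\leq2(C_0+1)^2(\delta Y)^m$.
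\end{proof}

We turn to the upper bound for the Hellinger distance. For bounded $f$, $\alpha\in[\alo,\ahi]$ and $\gamma\in[1/K,K]$ define a weighted fractional integral and a seminorm by
\[
Tf(x)=x^{-\gamma}\int_0^x(x-y)^{\gamma-1}e^{\alpha y/2}f(y)\,\dd y,\qquad
\|f\|_{\alpha,\gamma}^2=\int_0^\infty|Tf(x)|^2x^{\gamma-1}e^{-3\alpha x/2}\,\dd x .
\]
Clearly
\begin{equation}\label{trivial}
|Tf(x)|\leq Ke^{\alpha x/2}\sup_{(0,x)}|f| .
\end{equation}
In particular, $\|f\|_{\alpha,\gamma}\lesssim e^{-cR}\|f\|_\infty$ if $f$ vanishes on $(0,R)$, $R\geq0$. Note that the following lemma does not require $\kappa_1(0)=\kappa_2(0)$.

\begin{lemma}\label{lem:forward}
Let $v_i=(\alpha,\kappa_i)\in V$ and $\gamma\in[1/K,K]$ satisfy $\int_0^1(\gamma-\kappa_i(x))_+\,\dd x/x\leq W$ for $i=1,2$. Then, with a constant that depends also on $W$,
\[
d(v_1,v_2)\lesssim\|\kappa_1-\kappa_2\|_{\alpha,\gamma}.
\]
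Furthermore, for all $v,v'\in V$,
\begin{equation}\label{lip}
d(v,v')\lesssim|\alpha-\alpha'|+\|\kappa-\kappa'\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Put $f=\kappa_2-\kappa_1$. In Steps 1--3 we assume that $f$ vanishes near zero, so that $D=v_2-v_1$ is integrable.

\emph{Step 1: interpolation.} Let $q_t$ be the density of an increment under $(\alpha,\kappa_1+tf)\in V$, $0\leq t\leq1$. Comparing Laplace transforms gives
\[
q_t=\sum_{m\geq0}\frac{t^m}{m!}\,p_{v_1}*\Big(D-\delta_0\int D\Big)^{*m},
\]
where $\delta_0$ is the Dirac measure. The series converges absolutely in $L^1$ for every real $t$. So for almost every $x$ the map $t\mapsto q_t(x)$ is smooth, with derivative $\dot q_t=q_t*D-q_t\int D$, and by \eqref{twosided} it is bounded away from zero on $[0,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{path}
d^2(v_1,v_2)\leq\frac14\int_0^1\!\int_0^\infty\frac{\dot q_t^2}{q_t}\,\dd x\,\dd t .
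\end{equation}

\emph{Step 2: reduction to a Gamma law.} Let $A=3\alpha/2$, and let $g$ be the Gamma density with shape $\gamma$ and rate $A$. Put
\[
\kappa_-=\min(\gamma,e^{\alpha x/2}\kappa_1,e^{\alpha x/2}\kappa_2),\qquad\kappa_+=2\gamma-\kappa_-,\qquad w=e^{-Ax}(\gamma-\kappa_-)/x .
\]
Both $\kappa_\pm$ take values in $[1/K,2K]$, and they equal $\gamma$ once $e^{\alpha x/2}\geq K^2$. Therefore $\int w\leq\int(\gamma-\kappa_-)\,\dd x/x\leq2W+C$. Let $p_\pm$ be the densities of an increment under the L\'evy densities $e^{-Ax}\kappa_\pm/x=\gamma e^{-Ax}/x\pm w$. By \eqref{twosided}, applied with $A$ and $2K$ in place of $\alpha$ and $K$,
\[
p_+\lesssim p_-\exp\Big(\int_0^\infty(\kappa_+-\kappa_-)\frac{\dd y}{y}\Big)\lesssim p_- .
\]
Moreover $p_\pm=\mu_\pm*g$, where $\mu_\pm=e^{\mp\int w}\sum_{m\geq0}(\pm w)^{*m}/m!$. Here $\mu_+$ is a probability measure, and $\mu_-$ is a signed measure with $|\mu_-|\leq e^{2\int w}\mu_+$.

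The L\'evy density belonging to $q_t$ dominates the one belonging to $p_-$. Hence $q_t=\pi_t*p_-$ for some probability measure $\pi_t$. Defining $S$ by $gS=g*D-g\int D$, we get $\dot q_t=\pi_t*\mu_-*(gS)$. By the Cauchy--Schwarz inequality,
\[
\dot q_t^2\lesssim(\pi_t*\mu_+*g)\cdot\big(\pi_t*\mu_+*(gS^2)\big).
\]
The first factor equals $\pi_t*p_+\lesssim\pi_t*p_-=q_t$. Thus $\int\dot q_t^2/q_t\lesssim\int gS^2$.

\emph{Step 3: the score at the Gamma law.} We have
\[
S(x)=\int_0^x(1-y/x)^{\gamma-1}e^{\alpha y/2}f(y)\frac{\dd y}{y}-\int D .
\]
Inserting $1/y=1/x+(1-y/x)/y$ gives $S=Tf+H-\int D$, where
\[
H(x)=\int_0^x(1-y/x)^{\gamma}e^{\alpha y/2}f(y)\frac{\dd y}{y}=\gamma\int_0^xTf(z)\frac{\dd z}{z} .
\]
The last equality follows from Fubini's theorem. Let $Z$ have the density $g$. Then $\E S(Z)=0$, so that $\int gS^2\leq2\E|Tf(Z)|^2+2\Var H(Z)$.

For a real random variable $Y$ with a log-concave density and a locally Lipschitz function $F$, one has $\Var F(Y)\leq C\Var(Y)\,\E F'(Y)^2$ with an absolute constant $C$; see Bobkov (1999). The variable $Y=\log Z$ has a log-concave density, proportional to $\exp(\gamma y-Ae^y)$, and its variance $(\log\Gamma)''(\gamma)$ is bounded for $\gamma\geq1/K$. Take $F(y)=H(e^y)$, for which $F'(y)=\gamma Tf(e^y)$. We obtain
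\[
\int gS^2\lesssim\E|Tf(Z)|^2\lesssim\|f\|_{\alpha,\gamma}^2 .
\]
With \eqref{path} and Step 2, this proves the first claim when $f$ vanishes near zero.

\emph{Step 4: the general case.} Apply the above to $\kappa_1$ and $\kappa_1+f\one_{[a,\infty)}$, which satisfy the hypothesis with $2W$, and let $a\downarrow0$. The seminorms converge to $\|f\|_{\alpha,\gamma}$ by \eqref{trivial} and dominated convergence. The laws converge weakly to $\QQ_{v_2}$, and the Hellinger distance is lower semicontinuous under weak convergence. The first claim follows.

For \eqref{lip} with $\alpha=\alpha'$, take $\gamma=1/K$ and $W=0$. For $\kappa=\kappa'$, use the path space bound $d^2(v,v')\leq\int(\sqrt v-\sqrt{v'})^2$; see M\'emin and Shiryayev (1985) and Appendix~A of BGSS. Its right-hand side is at most $\frac K4|\alpha-\alpha'|^2\int_0^\infty xe^{-\alo x}\dd x$. The triangle inequality completes the proof.
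\end{proof}

The seminorm is small for oscillating functions.

\begin{lemma}\label{lem:cancel}
Let $\gamma\in[1/K,\beta_0]$ and $x,h>0$. Suppose that $f$ has vanishing moments on each of finitely many disjoint intervals in $[0,\infty)$ and is zero outside them. If those of the intervals that meet $(0,x)$ have length at most $h$, then
\[
|Tf(x)|\lesssim(h/x)^{\gamma}(1+x)^re^{\alpha x/2}\sup_{(0,x)}|f| .
\]
In particular, if all the intervals lie in $[\blo,\bhi]$ and have length at most $h$, then $\|f\|_{\alpha,\gamma}\lesssim h^\gamma\|f\|_\infty$.
\end{lemma}

\begin{proof}
We may assume that $|f|\leq1$ on $(0,x)$. The intervals that are not contained in $[0,x-h]$ lie to the right of $x-2h$. They contribute at most $e^{\alpha x/2}(2h)^\gamma/\gamma$ to $x^\gamma|Tf(x)|$.

On each of the other intervals, $x-y$ varies by at most a factor of two. There we may subtract from $y\mapsto(x-y)^{\gamma-1}e^{\alpha y/2}$ a Taylor polynomial of degree $r-1$. The $r$th derivative of this function is bounded by $C(1+x)^re^{\alpha x/2}(x-y)^{\gamma-1-r}$. So these intervals contribute at most
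\[
C(1+x)^re^{\alpha x/2}h^r\int_h^\infty t^{\gamma-1-r}\,\dd t\lesssim(1+x)^re^{\alpha x/2}h^\gamma,
\]
because $\gamma\leq\beta_0<r$. For the last claim note that $Tf=0$ on $(0,\blo)$.
\end{proof}

The last lemma of this appendix bounds the Hellinger distance from below. It is sharper near the origin, which is what allows us to use short bins there. We write $H^{\beta_0}$ for the $L^2$-Sobolev space on $\mathbb R$. By Plancherel's theorem,
\begin{equation}\label{interp}
\|\varphi\|_{H^{\beta_0}}\lesssim h^{-\beta_0}\big(\|\varphi\|_2+h^r\|\varphi^{(r)}\|_2\big),\qquad0<h\leq1 .
\end{equation}

\begin{lemma}\label{lem:inverse}
Let $v\in V$, $\Delta=k-k_0$, $d=d(v,v_0)$ and $b>0$. Put $\varrho(b)=\min\{1,\sqrt b\,(b^{\beta_0/2}+d)\}$.
\begin{enumerate}
\item[(i)] For every $\varphi\in C_c^\infty(0,b)$ we have $|\int\Delta\varphi|\lesssim d\,\varrho(b)\|\varphi\|_{H^{\beta_0}}$.
\item[(ii)] Let $E\subset[0,b]$ be a union of disjoint intervals of length at least $h\in(0,1]$, and let $P$ be a polynomial of degree less than $2r$ on each of them. Then
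\[
\|\Delta\|_{L^2(E)}\lesssim\|\Delta-P\|_{L^2(E)}+h^{-\beta_0}d\,\varrho(b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Phi(z)=\int e^{zy}\varphi(y)\,\dd y$ and
\[
f(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\ii ux}\frac{\Phi(\ii u)}{\Lambda_{v_0}(\ii u)}\,\dd u .
\]
By \eqref{decay}, $f$ is a bounded continuous real function with $\|f\|_2\lesssim\|\varphi\|_{H^{\beta_0}}$. Fourier inversion gives $\E_{v_0}f(Z_1+y)=\varphi(y)$. The function $\Phi/\Lambda_{v_0}$ is holomorphic on $\operatorname{Re}z>-\alpha_0$, and on $\operatorname{Re}z\geq0$ it is bounded by $C_\varphi e^{b\operatorname{Re}z}(1+|z|)^{-2}$. Shifting the line of integration to $\operatorname{Re}z=t$ and letting $t\to\infty$ shows that $f=0$ on $(b,\infty)$.

For $x\geq0$ put
\[
G(x)=xf(x)-\int_0^\infty k(y)f(x+y)\,\dd y .
\]
Equation \eqref{steutel} for $v$ gives $\int Gp_v=0$. The same equation for $v_0$ gives
\[
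\int Gp_{v_0}=\int_0^\infty(k_0(y)-k(y))\,\E_{v_0}f(Z_1+y)\,\dd y=-\int\Delta\varphi .
\]
Hence $|\int\Delta\varphi|^2=|\int G(p_v-p_{v_0})|^2\leq2d^2\int G^2(p_v+p_{v_0})$.

The function $G$ vanishes on $(b,\infty)$, and its second term is bounded by $\|k\|_{L^2(0,b)}\|f\|_2\lesssim\min(1,\sqrt b)\|f\|_2$. For $v'\in\{v,v_0\}$, \eqref{upper} gives $x^2p_{v'}(x)\lesssim\min\{1,b\,\QQ_{v'}([0,b])\}$ on $(0,b]$. Therefore
\[
\int G^2p_{v'}\lesssim\min\{1,b\,\QQ_{v'}([0,b])\}\,\|f\|_2^2 .
\]
It remains to use $\QQ_v([0,b])\leq2\QQ_{v_0}([0,b])+2d^2$ and \eqref{decay}.

(ii) Fix a nonzero function in $C_c^\infty(0,1)$ with values in $[0,1]$. On each interval let $\varphi$ be $P$ times the affinely rescaled copy of this function, and let $\varphi=0$ outside $E$. All norms on the polynomials of degree less than $2r$ are equivalent. So, with $\|P\|=\|P\|_{L^2(E)}$,
\[
\int P\varphi\gtrsim\|P\|^2,\qquad\|\varphi\|_2\leq\|P\|,\qquad\|\varphi^{(r)}\|_2\lesssim h^{-r}\|P\| .
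\]
Write $\int P\varphi=\int(P-\Delta)\varphi+\int\Delta\varphi$ and apply (i) and \eqref{interp}. This bounds $\|P\|$ by the right-hand side of the claim, and the triangle inequality finishes the proof.
\end{proof}

\section{Technical results on the prior and the posterior}\label{app:B}

In Lemmas~\ref{lem:box}--\ref{lem:entropy}, $J$ is a large integer and
\[
N=2^J,\qquad\eps=N^{-s-\beta_0},\qquad\gamma=\beta_0-1/J,\qquad\delta_{jl}=a_{jl}^s4^{-r(J-j)}\quad(j<J).
\]
Then $\gamma\geq1/K$ and $N^{-s-\gamma}=2\eps$. Taking $\gamma$ slightly below $\beta_0$ thus costs only a factor of two, and it lets us apply Lemma~\ref{lem:forward} when $\beta\neq\beta_0$.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(i)] Suppose that on each bounded bin $B_{jl}$ of some level $j$ the function $f$ has vanishing moments and $|f|\leq|B_{jl}|^s$, and that $|f|\leq1$ on the unbounded bin. Then $\|f\|_{\alpha,\gamma}\lesssim2^{-j(s+\gamma)}$.
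\item[(ii)] If $f\in S_J$ and $|c_{jli}(f)|\leq\delta_{jl}$ for all indices, then $\|f\|_{\alpha,\gamma}\lesssim\eps$ and $|f(x)|\lesssim\min\{1,(1+x)^3/N\}^s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $j=0$ follows from \eqref{trivial}. For $j\geq1$ the unbounded bin lies in $[2^{j/2}/4,\infty)$, so the restriction of $f$ to it has seminorm $O(\exp(-c2^{j/2}))$. We may therefore assume that $f$ vanishes on that bin.

By \eqref{trivial}, the range $x<b_{j1}\asymp4^{-j}$ contributes $O(4^{-j(2s+\gamma)})$ to $\|f\|_{\alpha,\gamma}^2$. Let $x\geq b_{j1}$. If $B_{jl}$ meets $(0,x)$, then $(l+1)2^{-j}\leq2\sqrt x$. By \eqref{mesh}, the bounded bins that meet $(0,x)$ have length at most $h=C2^{-j}\sqrt x(1+x)^3$, and so $|f|\leq h^s$ on $(0,x)$. By Lemma~\ref{lem:cancel}, this range contributes at most
\[
C4^{-j(s+\gamma)}\int_0^\infty x^{s-1}(1+x)^{6(s+\gamma)+2r}e^{-\alpha x/2}\,\dd x\lesssim4^{-j(s+\gamma)} .
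\]

(ii) Let $f_j$ be the part of the expansion of $f$ at level $j$. By (i), $\|f_j\|_{\alpha,\gamma}\lesssim4^{-r(J-j)}2^{-j(s+\gamma)}$. By \eqref{mesh}, $|f_j(x)|\lesssim4^{-r(J-j)}\min\{1,2^{-j}(1+x)^3\}^s$. Sum over $j<J$, using $s+\beta_0<2r$.
\end{proof}

The next lemma verifies the prior mass condition.

\begin{lemma}\label{lem:mass}
We have $\Pi\big(v\colon\KL(v_0,v)+\cV(v_0,v)\leq C\eps^2\big)\geq e^{-CN}$.
\end{lemma}

\begin{proof}
Let $R\asymp N^{1/6}$ be the left endpoint of the unbounded bin of level $\lfloor J/3\rfloor$. Let $\kappa^*-1$ be the orthogonal projection of $(\kappa_0-1)\one_{[0,R)}$ onto $S_J$. Then $\kappa^*=1$ on $[R,\infty)$. On each bin $B_{Jl}\subset[0,R)$ the function $\kappa^*-\kappa_0$ has vanishing moments and, by Taylor's theorem, is $O(|B_{Jl}|^s)$. Lemma~\ref{lem:box}(i) and \eqref{trivial} give
\[
\|\kappa^*-\kappa_0\|_{\alpha_0,\gamma}\lesssim\eps+e^{-cR}\lesssim\eps .
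\]
Every $I_{jl}$ lies either in $[0,R)$ or in $[R,\infty)$. It follows that
\begin{equation}\label{coef}
|c_{jli}(\kappa^*-1)|\lesssim a_{jl}^s .
\end{equation}
Indeed, all these coefficients are bounded. For bounded $B_{jl}$ they are also $O(|I_{jl}|^s)$ by the vanishing moments of $\psi_{jli}$, while for unbounded $B_{jl}$ we have $a_{jl}\asymp1$.

Consider the pairs $v=(\alpha,\kappa)$ such that
\begin{equation}\label{box}
|\alpha-\alpha_0|\leq\eps,\qquad\kappa-\kappa^*\in S_J,\qquad|c_{jli}(\kappa-\kappa^*)|\leq\tau\delta_{jl}\ \text{ for all indices}.
\end{equation}
By Lemma~\ref{lem:box}(ii) we can fix $\tau\in(0,1]$ so that \eqref{box} implies $\|\kappa-\kappa^*\|_\infty\leq1/(2K)$. By the same lemma and \eqref{mesh}, $|\kappa-\kappa_0|$ is $O(N^{-s/2})$ on $[0,R)$ and $O(N^{-s})$ on $[0,1]$. For large $J$ this has three consequences.

First, $1/K\leq\kappa\leq K$, so that $v\in V$. Second, $(\gamma-\kappa)_+$ and $(\gamma-\kappa_0)_+$ are at most $|\beta_0-\kappa_0|$ on $[0,1]$. By \eqref{dini}, Lemma~\ref{lem:forward} applies and gives
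\[
d(v,v_0)\lesssim|\alpha-\alpha_0|+\|\kappa-\kappa^*\|_{\alpha_0,\gamma}+\|\kappa^*-\kappa_0\|_{\alpha_0,\gamma}\lesssim\eps .
\]
Third, $|\kappa(y)-\kappa_0(y)|\leq\delta(1+y)$ for all $y$, and $|\alpha-\alpha_0|\leq\delta$, where $\delta=CN^{-\min(s/2,1/6)}$. Lemma~\ref{lem:kl} with a sufficiently large fixed $m$ now gives $\KL+\cV\lesssim\eps^2$.

The set \eqref{box} lies within the conditioning event of Condition~\ref{cnd:prior}, so it suffices to bound its unconditional probability. The event $\{\cJ=J,\ s-1/J\leq\sigma\leq s,\ |\alpha-\alpha_0|\leq\eps\}$ has probability at least $ce^{-N}\eps/J$. On it $a_{jl}^\sigma\asymp a_{jl}^s$, because $c4^{-J}\leq a_{jl}\leq1$. By \eqref{coef}, each $\xi_{jli}$ is then required to lie in an interval with a bounded centre and with length of order $4^{-r(J-j)}$. The probability that all of them do so is at least
\[
\prod_{j<J}\big(c4^{-r(J-j)}\big)^{r2^j}\geq e^{-CN},
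\]
since $\sum_{j<J}2^j(J-j)\leq2N$.
\end{proof}

On $V_J$, closeness of the laws implies closeness of the L\'evy densities.

\begin{lemma}\label{lem:sieve}
For $v\in V_J$ and $\Delta=k-k_0$,
\[
\|\Delta\|_2+\sup_{B_{J0}}|\Delta|+\frac1J\int_{b_{J1}}^1|\Delta(x)|\frac{\dd x}{x}\lesssim N^{-s}+N^{\beta_0}d(v,v_0).
\]
\end{lemma}

\begin{proof}
Write $d=d(v,v_0)$, and let $\eta$ denote the right-hand side. The left-hand side is bounded, because $|\Delta(x)|\leq Ke^{-\alo x}$. So we may assume that $d\leq N^{-\beta_0}$.

Let $B$ be a bounded bin of level $J$ with left endpoint $y$. There is a polynomial $P$ of degree less than $2r$ with $|\Delta-P|\lesssim|B|^se^{-\alo y}$ on $B$. If $|B|>1$, take $P=0$. Otherwise replace $e^{-\alpha x}$ and $k_0$ in $\Delta=e^{-\alpha x}\kappa-k_0$ by their Taylor polynomials of degrees $r-1$ and $\lceil s\rceil-1$. By \eqref{mesh}, the resulting piecewise polynomial satisfies
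\begin{equation}\label{approx}
|\Delta(x)-P(x)|\lesssim N^{-s}(1+x)^{-1}
\end{equation}
on all bounded bins.

Let $E_0=B_{J0}$, and for $1\leq i<J$ let $E_i$ be the union of the $B_{Jl}$ with $2^{i-1}\leq l<2^i$. The right endpoint of $E_i$ is $x_i\asymp4^{i-J}$, and its bins have lengths of order $\sqrt{x_i}/N$. Since $d\leq N^{-\beta_0}\lesssim x_i^{\beta_0/2}$, Lemma~\ref{lem:inverse}(ii) with $b=x_i$ gives
\begin{equation}\label{shell}
\|\Delta\|_{L^2(E_i)}\lesssim\sqrt{x_i}\,N^{-s}+(N/\sqrt{x_i})^{\beta_0}\,d\,x_i^{(1+\beta_0)/2}=\sqrt{x_i}\,\eta .
\end{equation}
The other bounded bins have lengths at least $c/N$. By the same lemma with $\varrho\leq1$, and by \eqref{approx}, the $L^2$-norm of $\Delta$ over their union is $O(\eta)$. Over the unbounded bin it is $O(e^{-c\sqrt N})$. As $\sum_ix_i\lesssim1$, we get $\|\Delta\|_2\lesssim\eta$.

By \eqref{approx} and \eqref{shell}, $\sup_{E_0}|P|\lesssim x_0^{-1/2}\|P\|_{L^2(E_0)}\lesssim\eta$, and hence $\sup_{E_0}|\Delta|\lesssim\eta$. For $i\geq1$ we have $x\asymp x_i$ on $E_i$, so \eqref{shell} gives $\int_{E_i}|\Delta|\,\dd x/x\lesssim\eta$. The integral over the remaining interval $[\chi(1/2),1]$ is $O(\|\Delta\|_2)$.
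\end{proof}

Combining the upper and lower bounds for the Hellinger distance, we obtain a local entropy bound that contains no factor $\log N$.

\begin{lemma}\label{lem:entropy}
For every $t\geq1$, the set $\{v\in V_J\colon d(v,v_0)\leq t\eps\}$ can be covered by at most $\exp(CN\log(2t))$ sets of $d$-diameter at most $C\eps$.
\end{lemma}

\begin{proof}
Round $\alpha$ to a grid of mesh $\eps$ in $[\alo,\ahi]$, which has at most $e^{CN}$ points. By \eqref{lip}, it suffices to cover, for a fixed $\alpha$, the set $F$ of those $\kappa$ for which $(\alpha,\kappa)\in V_J$ and $d((\alpha,\kappa),v_0)\leq Ct\eps$.

On each bounded bin of level $J$, $\kappa$ is a polynomial of degree less than $r$ that is bounded by $K$. So $F$ is covered by $(C/\eps)^{rN}$ sets of diameter $\eps$ in the supremum norm. By \eqref{lip} this proves the claim if $t>N^{s/2}$. From now on let $t\leq N^{s/2}$, and put $\eta=tN^{-s}\leq N^{-s/2}$.

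For $\kappa\in F$ the three quantities in Lemma~\ref{lem:sieve} are $O(\eta)$. Since $\kappa\geq k$,
\[
(\gamma-\kappa)_+\leq|\beta_0-k_0|+\big(|k-k_0|-1/J\big)_+ .
\]
For large $J$ the last term vanishes on $B_{J0}$. With \eqref{dini} we get $\int_0^1(\gamma-\kappa)_+\,\dd x/x\lesssim1+J\eta\lesssim1$. Thus Lemma~\ref{lem:forward} applies to any two elements of $F$.

Fix $\kappa'\in F$, and assign to $\kappa\in F$ the integer vector $m_{jli}=\lfloor c_{jli}(\kappa-\kappa')/\delta_{jl}\rfloor$. By Lemmas~\ref{lem:forward} and~\ref{lem:box}(ii), two elements with the same vector are at $d$-distance $O(\eps)$. It remains to count the vectors. Let $z_{jl}$ be the right endpoint of $I_{jl}$, and put
\[
R_{jl}=1+\frac{\eta\,e^{\ahi z_{jl}}}{\delta_{jl}(2^j|I_{jl}|)^{1/2}} .
\]
We have $|c_{jli}(\kappa-\kappa')|\leq|I_{jl}|^{-1/2}e^{\ahi z_{jl}}\|k-k'\|_{L^2(I_{jl})}$ and $\|k-k'\|_2\lesssim\eta$. For fixed $j$ the intervals $I_{jl}$ are disjoint, so the Cauchy--Schwarz inequality gives
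\[
\sum_{j,l,i}\frac{|m_{jli}|}{R_{jl}}\leq rN+\frac r\eta\sum_{j<J}2^{j/2}\sum_l\|k-k'\|_{L^2(I_{jl})}\leq CN .
\]
The number of integer vectors with this property is at most
\[
e^{CN}\prod_{j,l,i}\sum_{m\in\mathbb Z}e^{-|m|/R_{jl}}\leq e^{CN}\prod_{j,l,i}(1+2R_{jl}).
\]
Now $\eta/\delta_{jl}\leq t(2^ja_{jl})^{-s}4^{r(J-j)}$. By \eqref{mesh}, $2^j|I_{jl}|\geq2^ja_{jl}\gtrsim(l+1)2^{-j}$ and $z_{jl}\lesssim(1-l2^{-j})^{-1/2}$. Hence
\[
\log(1+2R_{jl})\lesssim\log(2t)+(J-j)+\log\frac{2^j}{l+1}+(1-l2^{-j})^{-1/2}.
\]
Summed over $l$, each of the last two terms gives $O(2^j)$. The sum over all indices is therefore $O(N\log(2t))$.
\end{proof}

The final lemma is a version of the general contraction theorem of Ghosal et al.\ (2000). We include the short proof to make the uniformity in $v_0$ explicit.

\begin{lemma}\label{lem:general}
Let $\Pi_n$ be a prior on $V$, and let $F_n\subset V$, $n\eps^2\geq1$ and $C_1,C_2\geq1$. Suppose that
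\begin{enumerate}
\item[(a)] $\Pi_n\big(\KL(v_0,v)+\cV(v_0,v)\leq C_1\eps^2\big)\geq e^{-C_1n\eps^2}$;
\item[(b)] $\Pi_n(F_n^c)\leq e^{-4C_1n\eps^2}$;
\item[(c)] for every $t\geq1$, the set $\{v\in F_n\colon d(v,v_0)\leq t\eps\}$ is covered by at most $\exp(C_2n\eps^2\log(2t))$ sets of $d$-diameter at most $C_2\eps$.
\end{enumerate}
Then there is $M$, depending only on $C_1$ and $C_2$, such that
\[
\E_{v_0}\Pi_n\big(v\notin F_n\text{ or }d(v,v_0)>M\eps\mid\cZ_n\big)\leq\frac{3}{n\eps^2}.
\]
\end{lemma}

\begin{proof}
By (a) and Lemma~8.1 in Ghosal et al.\ (2000), the denominator $\int\prod_i(p_v/p_{v_0})(Z_i)\,\Pi_n(\dd v)$ is at least $e^{-3C_1n\eps^2}$ outside an event of probability at most $1/(n\eps^2)$.

For every $v_1$ there is a test of $v_0$ against $\{v\colon d(v,v_1)<d(v_0,v_1)/2\}$ with both error probabilities at most $\exp(-nd^2(v_0,v_1)/8)$; see Appendix~D in Ghosal and van der Vaart (2017). Let $M>2C_2$ be an integer. For each integer $t\geq M$, cover the shell $\{v\in F_n\colon t\eps<d(v,v_0)\leq(t+1)\eps\}$ as in (c). In each covering set that meets the shell choose a point $v_1$ of the shell, and take the corresponding test. Using the maximum of all these tests, (b) and Fubini's theorem, we bound the expectation by
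\[
\frac1{n\eps^2}+e^{-C_1n\eps^2}+\big(1+e^{3C_1n\eps^2}\big)\sum_{t\geq M}\exp\Big(n\eps^2\big(C_2\log(2t+2)-t^2/8\big)\Big).
\]
For large $M$ the last term is at most $e^{-n\eps^2}$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Alpert, B.~K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\item Belomestny, D., Gugushvili, S., Schauer, M. and Spreij, P. (2019). Nonparametric Bayesian inference for Gamma-type L\'evy subordinators. \emph{Commun. Math. Sci.} 17, 781--816.
\item Belomestny, D., Gugushvili, S., Schauer, M. and Spreij, P. (2022). Nonparametric Bayesian volatility estimation for gamma-driven stochastic differential equations. \emph{Bernoulli} 28, 2151--2180.
\item Bobkov, S.~G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.
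\item Gao, C. and Zhou, H.~H. (2016). Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44, 318--345.
\item Ghosal, S., Ghosh, J.~K. and van der Vaart, A.~W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Ghosal, S. and van der Vaart, A.~W. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.
\item Giordano, M. and Szab\'o, B. (2026). On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.
\item Gugushvili, S., Mariucci, E. and van der Meulen, F. (2020). Decompounding discrete distributions: a nonparametric Bayesian approach. \emph{Scand. J. Stat.} 47, 464--492.
\item Gugushvili, S., van der Meulen, F. and Spreij, P. (2015). Nonparametric Bayesian inference for multidimensional compound Poisson processes. \emph{Mod. Stoch. Theory Appl.} 2, 1--15.
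\item Kappus, J. (2015). Nonparametric estimation for irregularly sampled L\'evy processes. arXiv:1511.05780.
\item Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. \emph{Bernoulli} 24, 2091--2121.
\item M\'emin, J. and Shiryayev, A.~N. (1985). Distance de Hellinger--Kakutani des lois correspondant \`a deux processus \`a accroissements ind\'ependants. \emph{Z. Wahrsch. Verw. Gebiete} 70, 67--89.
\item Neumann, M.~H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.
\item Nickl, R. and Rei\ss, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332.
\item Nickl, R. and S\"ohl, J. (2019). Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. \emph{Electron. J. Stat.} 13, 3513--3571.
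\item Ray, K. (2013). Bayesian inverse problems with non-conjugate priors. \emph{Electron. J. Stat.} 7, 2516--2549.
\item Steutel, F.~W. and van Harn, K. (2004). \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker.
\item Trabs, M. (2014). Calibration of self-decomposable L\'evy models. \emph{Bernoulli} 20, 109--140.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, Z. and Martin, R. (2021). Gibbs posterior inference on a L\'evy density under discrete sampling. arXiv:2109.06567.
\end{list}

\end{document}
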